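# Improving Empirical Optimization without Side Information: Three Decisions Suffice for Every Nondegenerate, Analytic, Strongly Convex Cost on Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without side information, perturbing empirical optimization (EO) yields at most second-order gains, and the perturbation that works typically depends on the unknown distribution. We ask whether one data-driven rule can improve on EO for all distributions at once. We study unconstrained problems with finitely many scenarios and a real-analytic, strongly convex cost. We assume that the scenario gradients span the decision space at every decision that is optimal for some distribution.

For every such problem with at least three decision variables, we construct a rule whose expected excess risk minus that of EO is at most $-V(p)/n^2+C/(n\log n)^2$. This holds for all sample sizes $n\ge2$ and all distributions $p$, and $V$ is positive at every distribution of full support. The cost need not be linear in the data, symmetric or generic. We also show that the remainder can be reduced by at most a power of $\log n$, and that neither the dimension three nor the spanning condition can be dropped. The proof combines a topological theorem on the set of optimal decisions with a random flow on the probability simplex.

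## 1. Introduction

We study the stochastic program
$$\min_{\theta\in\mathbb R^d}\Big\{Z_p(\theta):=\sum_{i=1}^k p_i\,\ell_i(\theta)\Big\},\tag{1}$$
where $\ell_i$ is the known cost in scenario $i$ and the probability vector $p$ is unknown. Let $\theta(p)$ be the minimizer and $R_p(\theta)=Z_p(\theta)-Z_p(\theta(p))$ the excess risk. Given $n$ independent scenarios with empirical frequencies $\hat p$, empirical optimization (EO) returns $\hat\theta_{EO}=\theta(\hat p)$.

Lam and Wang (2026) represent regularization, distributionally robust optimization and shrinkage as directional perturbations of $\hat\theta_{EO}$. They show that first-order gains require correct side information, and that otherwise only gains of order $n^{-2}$ remain. Even those gains use a perturbation chosen as a function of the true distribution. A decision-maker without side information must estimate this perturbation, and doing so affects the risk at the same order $n^{-2}$. This leaves a basic question: *can a rule that knows nothing about $p$ improve on EO whatever $p$ is?*

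For a normal mean under squared error, Stein (1956) showed that the answer is yes exactly when $d\ge3$. His argument uses the linear structure of that problem. We show that three dimensions suffice, in a uniform second-order sense, without any such structure.

**Our Contributions.** Throughout, the costs are real analytic and strongly convex, and the number of scenarios is finite.

*1. A Stein Phenomenon for Every Nondegenerate Cost.* Suppose $d\ge3$ and the scenario gradients span $\mathbb R^d$ at each $\theta(p)$. We construct a perturbation of EO of size $O(1/n)$ that gains order $n^{-2}$ at every distribution of full support. Its worst loss over the whole simplex is $O((n\log n)^{-2})$ (Theorem 1).

*2. Limits of the Phenomenon.* Any rule with such a gain must lose at least $n^{-2}(\log n)^{-b}$ somewhere, where $b$ depends only on $k$ (Theorem 2). For $d=1$ the improvement is impossible, and for $d=2$ it depends on the cost. It can also fail for $d=3$ if the gradients span only at distributions of full support (Theorem 3).

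*3. Geometry of Optimal Decisions.* The main obstacle is that a nonlinear problem may have no extreme scenario. We prove that, under the assumptions of Theorem 1, some face of the set of optimal decisions nevertheless carries three independent supporting directions (Proposition 2). We then turn these directions into a decision rule (Proposition 3).

### 1.1 Other Related Literature

**Comparisons with EO.** Lam (2021) proves a first-order impossibility result for a broad class of methods. Anderson and Philpott (2022) and Gotoh, Kim and Lim (2023) obtain higher-order gains from robust or optimistic formulations, with a direction that depends on the distribution. Jiang and Pananjady (2026) study finite-sample failures of EO and local minimax optimality up to logarithmic factors.

**Shrinkage in Optimization.** Davarnia and Cornuéjols (2017) and Basu, Nguyen and Sun (2021) study admissibility for linear and quadratic objectives with Gaussian data. Gupta and Kallus (2022) obtain gains by pooling a large number of separate problems. They note the difficulty of extending Stein's procedure beyond squared error. Our result concerns a single problem of fixed dimension.

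**Admissibility.** Brown (1971) connects admissibility with recurrence of a diffusion. Second-order versions are due to Ghosh and Sinha (1981), DasGupta and Ghosh (1983) and Levit (1985); see also Hartigan (1998). These are the closest precedents, and our reduction to a differential inequality follows them. The new difficulty is to solve that inequality when its operator is degenerate and its directions rotate with $p$. Berger (1976) shows that a nuisance parameter can cause inadmissibility in dimension two. Theorem 2 quantifies the stepwise Bayes arguments of Johnson (1971) and Brown (1981). Our flow construction adapts the transience criterion of Lyons (1983) and the method of random paths (Lyons and Peres 2016).

Section 2 sets up the comparison, Section 3 states the main results, and Section 4 describes the construction. Section 5 discusses scope. Proofs are in the appendices.

**Notation.** $\mathcal P$ is the probability simplex in $\mathbb R^k$, $\mathcal P^\circ$ its relative interior, and $\mathcal P_S$ the face supported on $S$. We write $g_i=\nabla\ell_i$ and
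$$H(p)=\nabla^2Z_p(\theta(p)),\qquad \Sigma(p)=\sum_ip_i\,g_i(\theta(p))g_i(\theta(p))^\top .$$
The set of optimal decisions is $K=\theta(\mathcal P)=\{\theta:0\in\operatorname{conv}_ig_i(\theta)\}$. For $a\in\mathbb R^d$, let $\psi(\theta,a)=(a\cdot g_i(\theta))_{i\le k}\in\mathbb R^k$. Vector inequalities and logarithms are coordinatewise. Positive constants $c,C$ may depend on the costs and change between lines.

## 2. Distribution-Free Improvement and Comparison Framework

A rule $\tilde\theta_n$ is any function of the sample. Its risk difference is
$$\Delta_n(p)=\mathbb E_p\big[R_p(\tilde\theta_n)-R_p(\hat\theta_{EO})\big].$$

**Definition 1 (Distribution-Free Improvement).** A sequence of rules is a *distribution-free improvement*, with *slack* $\varepsilon_n\to0$, if there is a continuous $V:\mathcal P\to[0,\infty)$, positive on $\mathcal P^\circ$, such that
$$n^2\Delta_n(p)\le -V(p)+\varepsilon_n\qquad\text{for all }n\ge2,\ p\in\mathcal P .$$

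Such a rule strictly beats EO on each compact subset of $\mathcal P^\circ$ for all large $n$. The bound also covers distributions that change with $n$. It therefore excludes rules that hide a comparable loss near the boundary or on a shrinking set.

**Assumption 1 (Cost Regularity).** Each $\ell_i$ is real analytic on $\mathbb R^d$, and $\nabla^2\ell_i\succeq\mu I$ for some $\mu>0$.

**Assumption 2 (Nondegeneracy).** For every $\theta\in K$, the vectors $g_1(\theta),\dots,g_k(\theta)$ span $\mathbb R^d$.

Under Assumption 1, $\theta(\cdot)$ is analytic near $\mathcal P$ and $K$ is compact.

**Example 1 (Regularized Regression).** Let the scenarios be pairs $(z,y)$, with cost $b(z\cdot\theta)-yz\cdot\theta+\lambda|\theta|^2$, where $b$ is convex and analytic and $\lambda>0$. This includes ridge and regularized logistic regression. Suppose the design points span $\mathbb R^d$ and each occurs with at least two responses. Then each $z$ is a multiple of a difference of gradients, so both assumptions hold.

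**Example 2 (Portfolio Selection).** Let $\ell_i(\theta)=e^{-r_i\cdot\theta}+\lambda|\theta|^2$ with $\lambda>0$, and let $0$ be interior to the convex hull of the returns $r_i$. For $a\neq0$, the numbers $a\cdot r_i$ take both signs, so $\psi(\theta,a)\neq0$. Both assumptions hold.

We consider perturbations
$$\tilde\theta_n=\hat\theta_{EO}+G(\hat p)/n\tag{2}$$
for a $C^2$ map $G:\mathcal P\to\mathbb R^d$, which we call a *control*. Put $\Psi^G(p)=\psi(\theta(p),G(p))$. Optimality gives $p\cdot\Psi^G(p)=0$, so $G$ generates a flow on $\mathcal P$:
$$\dot p_i=p_i\Psi^G_i(p),\qquad\text{along which}\quad \dot\theta=-H^{-1}\Sigma\,G .\tag{3}$$

Write $p_i\propto e^{\eta_i}$. Let $\partial_i=p_i(e_i-p)\cdot\nabla_p$ be the derivative in $\eta_i$, where $e_i$ is the $i$th unit vector. Let $\mathsf m$ be Lebesgue measure in $\eta$ modulo constant vectors. The divergence of (3) with respect to $\mathsf m$ is
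$$\operatorname{div}G=\sum_i\partial_i\Psi^G_i .$$
This expression is defined on all of $\mathcal P$.

**Proposition 1 (Risk Expansion).** Suppose Assumption 1 holds, and let $\mathcal LG=\frac12G^\top HG-\operatorname{div}G$. If $\|G\|_\infty\le n$, the rule (2) satisfies
$$\sup_{p\in\mathcal P}\big|n^2\Delta_n(p)-\mathcal LG(p)\big|\le C(1+\|G\|_{C^2})^3\,n^{-1/2}.$$

## 3. Improvement over EO: Existence and Limits

**Theorem 1 (Distribution-Free Improvement for Every Nondegenerate Cost).** Suppose Assumptions 1 and 2 hold and $d\ge3$. There are uniformly bounded controls $G_n$, a constant $C$, and a continuous $V\ge0$ that is positive on $\mathcal P^\circ$, all depending only on the costs, such that $\tilde\theta_n=\hat\theta_{EO}+G_n(\hat p)/n$ satisfies
$$\mathbb E_p[R_p(\tilde\theta_n)]\le\mathbb E_p[R_p(\hat\theta_{EO})]-\frac{V(p)}{n^2}+\frac{C}{(n\log n)^2}$$
for all $n\ge2$ and all $p\in\mathcal P$.

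In particular, EO is improvable in Examples 1 and 2 whenever $d\ge3$. The next result shows that a remainder is unavoidable, and that its polylogarithmic form is correct.

**Theorem 2 (Necessary Slack).** Suppose Assumption 1 holds. Let a sequence of rules satisfy $n^2\Delta_n\le-\gamma<0$ on a fixed nonempty open subset of $\mathcal P$ for all large $n$. Then, for a constant $b$ depending only on $k$,
$$\sup_{p\in\mathcal P}n^2\Delta_n(p)\ge(\log n)^{-b}\qquad\text{for all large }n.$$

The dimension and the spanning condition are also needed.

**Theorem 3 (Role of Dimension and Nondegeneracy).**

(a) If $d=1$ and Assumptions 1 and 2 hold, no distribution-free improvement exists.

(b) If $d=2$, none exists for $\ell_i(\theta)=\frac12|\theta-\xi_i|^2$. One does exist for ridge regression with cost $\frac12(y-\theta_1-\theta_2z)^2+\lambda|\theta|^2$, $\lambda>0$, on the scenarios $(z,y)\in\{-1,0,1\}\times\{-1,1\}$.

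(c) There is a problem with $d=3$ that satisfies Assumption 1 and has $\Sigma(p)\succ0$ on $\mathcal P^\circ$, but admits no distribution-free improvement.

We explain the idea behind Theorem 1. By Proposition 1, we want a control whose divergence exceeds its quadratic cost. We view the control as a flux that carries mass toward infinity in the coordinates $\eta$. The quadratic cost is affordable if the flux spreads in three directions on its way out.

For mean estimation, the available directions in $\eta$ form a fixed $d$-dimensional space, and Stein's radial field works. For a general cost they rotate with $p$, and moving along them can compress volume exponentially fast. We avoid this compression by moving near the boundary of $K$, in directions that suppress some scenarios and leave the others unchanged. The remaining task is to find three such directions on one face.

## 4. Constructing the Improvement

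### 4.1 Supporting Directions

Define the compact set of *supporting pairs*
$$\Gamma=\{(\theta,a)\in K\times\mathbb S^{d-1}:\psi(\theta,a)\le0\}.$$
The *contact set* of a pair is $\{i:\psi_i(\theta,a)=0\}$. Every $p$ with $\theta(p)=\theta$ is supported on it, because $p\cdot\psi=0$.

For $1\le|S|\le d$, let $O_S$ consist of those $p$ with support exactly $S$ for which the vectors $g_i(\theta(p))$, $i\in S$, are affinely independent. Put
$$N_S=\{(p,a)\in O_S\times\mathbb S^{d-1}:a\cdot g_i(\theta(p))=0\text{ for }i\in S\}.$$
This is an analytic manifold of dimension $d-1$, and we regard $\psi$ as a function on it. By Carathéodory's theorem, every supporting pair has the form $(\theta(p),a)$ with $(p,a)$ in some $N_S$.

**Definition 2 (Exposed Patch).** An *exposed patch* is a nonempty connected open subset of some $N_S$ on which $\psi\le0$ and the contact set is constant. It *has three directions* if the values of $\psi$ on each of its nonempty open subsets span a space of dimension at least three.

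The simplest patches come from an extreme scenario, meaning one whose own minimizer is a corner of $K$. Such a scenario need not exist.

**Example 3 (No Extreme Scenario).** Let $\xi_1,\dots,\xi_{12}$ be the unit vertices of an icosahedron, and set
$$\ell_j(\theta)=\tfrac12|\theta-\xi_j|^2+\tfrac32(\xi_j\cdot\theta-1)^2 .$$
The gradients of antipodal scenarios differ by $8\xi_j$, so Assumption 2 holds. At the minimizer $\xi_i$ of $\ell_i$, the component of $g_j$ along $\xi_i$ is $(1-t)(1-3t)$, where $t=\xi_i\cdot\xi_j$. The five neighbors have $t=1/\sqrt5$ and give a regular pentagon below the origin. The antipode gives $8\xi_i$. The origin is thus interior to the convex hull of the gradients, and every $\xi_i$ is interior to $K$.

**Proposition 2 (Existence of Three Directions).** If Assumptions 1 and 2 hold and $d\ge3$, some exposed patch has three directions.

The proof is by contradiction. If no patch had three directions, $\psi/|\psi|$ would map $\Gamma$ into a graph. Convexity provides a homotopy between the vectors $a$ at any two pairs with the same image. A parity argument rules this out on spheres of dimension at least two.

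### 4.2 From Supporting Directions to a Decision Rule

**Proposition 3 (Construction).** Suppose Assumption 1 holds and some exposed patch has three directions. Then the conclusion of Theorem 1 holds.

The construction has three steps.

1. Steer a small bump of mass in $\mathcal P^\circ$ to the patch.
2. Follow the three directions in turn, for random and geometrically growing lengths of time.
3. Define the control as the expected flux, weighted by the square root of elapsed time, and sum over bumps.

At sample size $n$, the flow is stopped at a time of order $\log n$. The mass left at that time produces the slack. Propositions 2 and 3 together prove Theorem 1.

## 5. Further Discussions

**Relation to the No-Free-Lunch Principle.** Theorem 1 is consistent with the first-order impossibility results of Lam (2021) and Lam and Wang (2026). It shows that a gain at the next order is available without any knowledge of the distribution. The result is one of existence. We do not bound $V$ numerically or address efficient computation, and the gain may be very small.

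**Generalizations.** Continuous distributions and constraints are not covered. The proof uses finiteness to make the suppressed mass decay exponentially. It uses analyticity to obtain a finite graph in Proposition 2. A full classification for $d=2$ and the exact exponent of the slack remain open.

## Appendix A. Proof of Proposition 1

Write $\Psi=\Psi^G$. Taylor's theorem gives
$$n^2[Z_p(\tilde\theta_n)-Z_p(\hat\theta_{EO})]=n\,p\cdot\Psi(\hat p)+\tfrac12G(\hat p)^\top\nabla^2Z_p(\hat\theta_{EO})G(\hat p)+O(\|G\|_\infty^3/n).$$
Since $\mathbb E|\hat p-p|\le n^{-1/2}$, the second term has expectation $\frac12G^\top HG(p)$, within the stated error.

Let $\xi$ be the first observation. Exchangeability gives
$$0=\mathbb E[\hat p\cdot\Psi(\hat p)]=\mathbb E[\Psi_\xi(\hat p)]=\sum_ip_i\,\mathbb E\,\Psi_i\big(\hat p+(e_i-e_\xi)/n\big).$$
Expand the last expression around $\hat p$, replace the gradient by its value at $p$, and use $\mathbb Ee_\xi=p$. This yields
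$$n\,\mathbb E[p\cdot\Psi(\hat p)]=-\sum_ip_i(e_i-p)\cdot\nabla\Psi_i(p)+O(\|\Psi\|_{C^2}n^{-1/2}).$$
The sum equals $\operatorname{div}G(p)$. ∎

## Appendix B. Proofs for Section 4.1

### B.1 Helper Lemmas

**Lemma 1 (Density of Patches).** Under Assumption 1, the pairs $(\theta(p),a)$ that come from exposed patches are dense in $\Gamma$.

*Proof.* Let $W\subset\mathbb R^d\times\mathbb S^{d-1}$ be open and meet $\Gamma$. Choose $(\theta,a)\in\Gamma\cap W$ whose contact set $I$ is minimal under inclusion. Let $E=\operatorname{span}\{g_i(\theta):i\in I\}$, with orthogonal projection $\Pi$. Then $a\in E^\perp$.

If a nonzero $b\in E$ satisfied $b\cdot g_i(\theta)\le0$ for all $i\in I$, moving $a$ slightly toward $b$ would shrink the contact set. So no such $b$ exists. By compactness, for $\vartheta$ near $\theta$,
$$\max_{i\in I}b\cdot g_i(\vartheta)\ge c|b|\qquad(b\in E).\tag{4}$$

Fix a small $x\in E$ and a unit vector $v\in E^\perp$ near $a$. For $p\in\mathcal P_I$, let $\vartheta(p)$ minimize $Z_p$ over $\theta+x+E^\perp$. Since $\nabla Z_p(\theta)\in E$, strong convexity gives $|\vartheta(p)-\theta|\le C|x|$.

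Let $\mathcal M(p)$ be the solution set of the linear program
$$\max\{v\cdot\nabla Z_{p'}(\vartheta(p)):p'\in\mathcal P_I,\ \Pi\nabla Z_{p'}(\vartheta(p))=0\},$$
which is feasible by (4). A feasible $p'$ is optimal exactly when some $b\in E$ satisfies
$$(v+b)\cdot g_i(\vartheta(p))\le v\cdot\nabla Z_{p'}(\vartheta(p))\qquad(i\in I).$$
Here $v\cdot g_i(\vartheta(p))=O(|x|)$ for $i\in I$, so (4) gives $|b|\le C|x|$. Thus $\mathcal M$ has nonempty convex values and a closed graph.

Kakutani's theorem gives $p\in\mathcal M(p)$. At $\theta'=\vartheta(p)$, both components of $\nabla Z_p$ vanish. Hence $\theta'\in K$ and $(v+b)\cdot g_i(\theta')\le0$ for $i\in I$. The inequalities for $i\notin I$ persist by continuity. So $\big(\theta',(v+b)/|v+b|\big)\in\Gamma\cap W$.

Shrink $W$ around $(\theta,a)$ so that the map
$$\Phi(\theta',a')=\Big(\Pi(\theta'-\theta),\ \frac{a'-\Pi a'}{|a'-\Pi a'|}\Big)$$
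is smooth on it. We have shown that $\Phi(\Gamma\cap W)$ has nonempty interior in the $(d-1)$-manifold $E\times(\mathbb S^{d-1}\cap E^\perp)$.

Cover the part of each $N_S$ lying over $W$ by countably many compact sets. Choose each set either to consist of critical points of $\Phi$, or to lie in an open set on which $\Phi$ is a diffeomorphism. By Sard's theorem, sets of the first kind have nowhere dense images. By Baire's theorem, some set of the second kind meets $\{\psi\le0\}$ in a set whose image has interior.

Consequently $\psi\le0$ on a nonempty open subset of some $N_S$ over $W$. Take a point of this subset with minimal contact set. A small connected neighborhood of it is an exposed patch. ∎

The next lemma is related to antipodal coincidence theorems for maps into complexes, such as that of Izydorek and Jaworowski (1995). We need a statement about homotopies, which we prove directly.

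**Lemma 2 (Maps from Spheres to Graphs).** Let $d\ge3$. Let $f$ be a continuous map from $\mathbb S^{d-1}$ to a finite graph, and let $\alpha:\mathbb S^{d-1}\to\mathbb S^{d-1}$ have odd degree. Then the maps $(m,m')\mapsto\alpha(m)$ and $(m,m')\mapsto\alpha(m')$ are not homotopic on any neighborhood $\Omega$ of $\{(m,m'):f(m)=f(m')\}$.

*Proof.* Subdivide the graph finely. Over each open edge, approximate $f$ by a smooth function and take a regular level set near the midpoint. The components of these level sets are finitely many disjoint, closed, connected hypersurfaces $C_e$. They cut the sphere into compact connected pieces $M_y$.

Each $f(M_y)$ lies in the star of a vertex, so $M_y\times M_y\subset\Omega$ if the subdivision is fine enough. Since $d-1\ge2$, each $C_e$ separates the sphere into two sides. The adjacency graph of the pieces is therefore a tree. In particular, there is one more piece than there are hypersurfaces.

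Suppose $h_t(m,m')$ is a homotopy from $\alpha(m')$ to $\alpha(m)$. Fix a side $D$ of $C_e$ and a point $m$ in a piece adjacent to $C_e$. Extend $\alpha|_D$ over the cone on $C_e$ by $h_t(m,\cdot)$, which is constant at $t=1$. This defines a cycle modulo two in $\mathbb S^{d-1}$. Let $\omega(D)\in\mathbb Z_2$ be its degree. It does not depend on $m$, because the union of the two adjacent pieces is connected.

For the two sides $D,D'$ of $C_e$, the cones cancel, so
$$\omega(D)+\omega(D')=\deg\alpha=1.\tag{5}$$

Now fix a piece $M_y$ and a point $m\in M_y$. For each boundary component $C_e$ of $M_y$, let $D_e$ be the side away from $M_y$. The cycle formed by $\alpha|_{M_y}$ and the cones on these $C_e$ is a boundary, since $h_t(m,\cdot)$ extends it over the cone on $M_y$. Therefore
$$\sum_{C_e\subset\partial M_y}\omega(D_e)=\deg\alpha=1.\tag{6}$$

Summing (6) over all pieces counts each side of each hypersurface once. By (5), the numbers of pieces and of hypersurfaces have the same parity. This is a contradiction. ∎

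### B.2 Proof of Proposition 2

Suppose that no exposed patch has three directions.

*Step 1: The supporting directions lie in a graph.* The set $O_S$ is semianalytic and relatively compact. Such a set has finitely many connected components (Bierstone and Milman 1988, Section 2). The same is then true of the sphere bundle $N_S$.

If a component of $N_S$ contains a patch, then $\psi$ takes values in a two-dimensional space on an open subset of it. By analyticity, it does so on the whole component.

Assumption 2 gives $\psi\neq0$ on $\Gamma$. By Lemma 1, $\bar\psi=\psi/|\psi|$ maps $\Gamma$ into a finite union $\mathcal G$ of great circles of $\mathbb S^{k-1}$. This union is a finite graph and a retract of one of its neighborhoods.

*Step 2: A homotopy from convexity.* Let $\Omega_0\subset\Gamma\times\Gamma$ be the compact set of couples $(\theta,a),(\theta',a')$ with the same value of $\bar\psi$. For such a couple, put $v=\theta-\theta'$. Choose $p'$ with $\theta(p')=\theta'$, and let $y=\nabla Z_{p'}(\theta)$.

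The two pairs have the same contact set, and $p'$ is supported on it. Hence $a\cdot y=0$. Strong convexity and smoothness give $v\cdot y\ge\mu|v|^2$ and $|y|\le C|v|$. Using symmetry for the second inequality, we obtain
$$\operatorname{dist}(v,\mathbb Ra)\ge c|v|,\qquad\operatorname{dist}(v,\mathbb Ra')\ge c|v|.\tag{7}$$
If $v=0$, Assumption 2 gives $a=a'$. By compactness, $|a-a'|\to0$ uniformly on $\Omega_0$ as $v\to0$.

For a large constant $\lambda$, consider the polygonal path
$$a\ \to\ a+\lambda v\ \to\ a'+\lambda v\ \to\ a'.\tag{8}$$
Its first and last segments avoid zero by (7). A zero on the middle segment would give $|v|\le1/\lambda$ and $|\lambda v+a|\le|a-a'|$. For large $\lambda$, this contradicts (7). Thus (8) avoids zero on $\Omega_0$, and hence on an open neighborhood $\Omega_1$ of $\Omega_0$ in $(\mathbb R^d\times\mathbb S^{d-1})^2$.

*Step 3: A sphere close to $\Gamma$.* For $x\notin K$, separation gives a vector $a$ with $\psi(x,a)<0$. A partition of unity yields a smooth unit field $A$ on $\mathbb R^d\setminus K$ with $\psi(x,A(x))<0$. On a large sphere, $A\cdot g_1<0$ and $x\cdot g_1>0$. So $A$ has degree $\pm1$ there.

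We use a merit function from multiobjective optimization (see Tanabe, Fukuda and Yamashita 2024):
$$u(x)=\max_{x'}\min_i\{\ell_i(x)-\ell_i(x')\}.$$
It is continuous and nonnegative, tends to infinity as $|x|\to\infty$, and vanishes exactly on $K$. Along the flow of $A$, all the costs decrease at a rate bounded away from zero on each set $\{\epsilon\le u\le C\}$. Hence $u$ does too.

Flow the large sphere until it reaches $\{u=\epsilon\}$. The hitting time is continuous, so we obtain a map $\sigma:\mathbb S^{d-1}\to\{u=\epsilon\}$ for which $\alpha=A\circ\sigma$ has odd degree. As $\epsilon\to0$, the distance from $(\sigma,\alpha)$ to $\Gamma$ tends to zero uniformly.

*Step 4: Contradiction.* For small $\epsilon$, let $f$ be $\bar\psi(\sigma,\alpha)$ followed by the retraction onto $\mathcal G$. By compactness, if $\epsilon$ is small enough, $f(m)=f(m')$ implies that the corresponding couple lies in $\Omega_1$. After normalization, (8) is then a homotopy between $\alpha(m)$ and $\alpha(m')$ on a neighborhood of the coincidence set of $f$. This contradicts Lemma 2. ∎

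## Appendix C. Proof of Proposition 3

Let $U\subset N_S$ be the patch and $I$ its contact set. Put $r=|S|-1$ and $q(p)=\sum_{i\notin I}p_i$. If $r=0$, the coordinate $x$ below is absent and all moves are zero controls.

*Step 1: Coordinates.* The map $\theta(\cdot)$ is an immersion on $O_S$, with tangent space $H^{-1}\operatorname{span}\{g_i:i\in S\}$. The sets $\theta(\mathcal P_T)$ with $1\le|T|\le r$ have Hausdorff dimension less than $r$. Choose $(p^*,a^*)\in U$ so that $\theta^*=\theta(p^*)$ lies in none of them.

Parametrize the image of a small neighborhood of $p^*$ in $O_S$ by $s(x)$, $x\in\mathbb R^r$, with $s(0)=\theta^*$. Let $E_x=\operatorname{span}\{g_i(s(x)):i\in S\}$. Since $U$ is open, the vectors $a$ in $U$ over $s(x)$ span $E_x^\perp$. Thus
$$g_i(s(x))\in E_x\qquad(i\in I).\tag{9}$$

The tangent space $H(p^*)^{-1}E_0$ is complementary to $E_0^\perp$. So each $\theta$ near $\theta^*$ is uniquely $s(x)+\nu$ with $\nu\in E_x^\perp$ small, and $x$ is a smooth function of $\theta$. Write $x(p)=x(\theta(p))$. For $\theta=\theta(p)$, strong convexity and (9) give $\mu|\nu|^2\le-\nu\cdot\nabla Z_p(s(x))\le C|\nu|q(p)$. Therefore
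$$|\nu|\le Cq(p).\tag{10}$$

Under a control $G$, we have $\dot x=L(p)G$ with $L=-(D_\theta x)H^{-1}\Sigma$. If $\theta(p)=\theta^*$, then $p$ is supported on $I$. By (9), Carathéodory's theorem and the choice of $\theta^*$, the range of $\Sigma(p)$ is exactly $E_0$. The kernel of $D_\theta x$ at $\theta^*$ is $E_0^\perp$, which meets $H(p)^{-1}E_0$ only at zero. So $L(p)$ has rank $r$. By compactness, it has rank $r$ whenever $\theta(p)$ lies in a small closed ball $\mathcal B$ about $\theta^*$, which we take inside the chart.

*Step 2: Holds and moves.* Choose three points of $U$ very near $(p^*,a^*)$ at which the values of $\psi$ are linearly independent. Write them as $(x^l,a^l)$, $l=1,2,3$. Let $A^l(x)$ be the projection of $a^l$ onto $E_x^\perp$. Let $M(o)$ be the $k\times3$ matrix with columns
$$\psi\big(s(x^l+o),A^l(x^l+o)\big).$$
Its rows indexed by $I$ vanish. For a small $\delta$ and all $|o|\le2\delta$, its other entries are at most $-2c$, and its smallest singular value is bounded away from zero.

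Define *hold $l$* to be the control $A^l(x(p))$. Define *move $l$* to be $L(p)^\dagger(x^{l+1}-x^l)$, where $\dagger$ is the pseudoinverse and $x^4=x^1$. Extend these controls smoothly to $\mathcal P$, leaving them unchanged where $\theta(p)$ lies in the ball of half the radius of $\mathcal B$.

Let $\mathcal R$ be the set of $p$ such that $\theta(p)\in\mathcal B$, $q(p)\le\delta'$, and $x(p)$ is within $2\delta$ of the triangle $x^1x^2x^3$. Take the $x^l$, $\delta$ and $\delta'$ small. By (10), $\theta(\mathcal R)$ then lies in the ball of one quarter the radius of $\mathcal B$.

On $\mathcal R$, a move changes $x$ with velocity exactly $x^{l+1}-x^l$. For hold $l$ at $x=x^l+o$ with $|o|\le2\delta$, we claim
$$\Psi=M(o)e_l+O(q),\qquad\dot x=O(q),\qquad\operatorname{div}=O(q).\tag{11}$$
The first estimate follows from (10). It implies $\dot p=O(q)$, which gives the second.

For the third, consider the part of the face $\mathcal P_I$ on which the hold is unchanged. There $\Psi_i\equiv0$ for $i\in I$, the fields $\partial_i$ with $i\in I$ are tangent to the face, and $\partial_i=0$ for $i\notin I$. So the divergence vanishes there. It is smooth, and $p$ is within $O(q)$ of its conditional distribution on $I$. This proves (11).

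After reducing $\delta'$, we also have $\Psi_i\le-c$ for $i\notin I$ during holds.

*Step 3: A random schedule.* Write $s(x^1)=\theta(p^1)$. Under the *steering control* $\theta(p)-\theta(p^1)$, a path in $\mathcal P^\circ$ satisfies
$$\frac{d}{dt}\sum_ip^1_i\log p_i=(\theta-\theta(p^1))\cdot\nabla Z_{p^1}(\theta)\ge\mu|\theta-\theta(p^1)|^2 .$$
The sum on the left is at most zero, and $\dot\theta$ is bounded. Hence $\theta\to\theta(p^1)$. It follows that $q\to0$.

So every point of $\mathcal P^\circ$ has a neighborhood that steering carries, at some time $t_0$, into the part of $\mathcal R$ where $|x-x^1|<\delta$ and $q<\delta'$. Fix a smooth function $0\le\rho\le1$ with compact support in such a neighborhood. Constants $C_\rho$ may depend on $\rho$, $t_0$ and the number $B$ below, but not on $j$, $J$ or $p$.

After time $t_0$, run stages $j=1,2,\dots$. Stage $j$ has six phases: hold 1, move 1, hold 2, move 2, hold 3, move 3. Each move lasts one unit of time. Hold $l$ lasts $\tau_{jl}$, where these durations are independent and uniform on $[B^j,2B^j]$. Let $A_t$ be the control in use at time $t$, $\phi_t$ the resulting flow, and $t_J$ the end of stage $J$.

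The *nominal position* equals $x^l$ during hold $l$ and traverses the corresponding edge of the triangle during move $l$. For a path starting in $\operatorname{supp}\rho$, let $o_t$ be $x$ minus the nominal position.

Moves occupy at most a fraction $1/B$ of the time since $t_0$. For large $B$, as long as the path stays in $\mathcal R$ with $|o_t|\le2\delta$, Step 2 gives
$$q_t\le q_{t_0}e^{-c(t-t_0)/2},\qquad|\dot o_t|\le Cq_t .\tag{12}$$
Choose $\delta'$ so small that $C\int q_t\,dt<\delta$. Then these conditions, and hence (12), hold for all $t\ge t_0$.

Let $T_t\in\mathbb R^3$ record the total time spent so far in each hold. By (11) and (12), at any time $t$ in stage $j$,
$$|\log p_t-M(o_t)T_t|\le C_\rho\,j,\qquad\exp\int_0^t|\operatorname{div}A_u(p_u)|\,du\le C_\rho\,C_0^{\,j}.\tag{13}$$
For the first bound, the moves contribute $O(j)$, and the error in the holds is at most $C\int_{t_0}^t(q_u+|o_u-o_t|)\,du=O(1)$. In the second, $C_0\ge1$ comes from the three moves in a stage and does not depend on $B$. We fix $B$ large enough for (12) and with $\sqrt B>2C_0$.

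*Step 4: The mass spreads in three directions.* Transport $\rho$ as a density by setting
$$\rho_t(\phi_tp_0)=\rho(p_0)\exp\Big(-\int_0^t\operatorname{div}A_u(\phi_up_0)\,du\Big).$$
Within each phase, $\partial_t\rho_t+\operatorname{div}(\rho_tA_t)=0$ on $\mathcal P$. In the rest of this appendix, $\mathbb E$ averages over the durations.

Fix $p$, a phase of stage $j\ge2$, and the time elapsed within that phase. These data determine the nominal position. On the event $\rho_t(p)>0$, they therefore determine $o_t$. By (13), $T_t$ then lies in a deterministic set of diameter at most $C_\rho j$.

Given all other durations, $T_t$ is a translate of the uniform vector $(\tau_{j-1,l})_{l\le3}$. So the event has conditional probability at most $C_\rho j^3B^{-3j}$. On that event, $\rho_t(p)\le C_\rho C_0^{\,j}$. Integrating over the elapsed time in the six phases gives, uniformly in $p$,
$$\mathbb E\int_{\text{stage }j}\rho_t(p)\,dt\le C_\rho\,C_0^{\,j}j^3B^{-2j}.\tag{14}$$
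The steering phase and stage 1 contribute at most $C_\rho$. The same argument at time $t_J$, using the durations of stage $J$, gives
$$\mathbb E\,\rho_{t_J}(p)\le C_\rho\,C_0^{\,J}J^3B^{-3J}.\tag{15}$$

Let $w(t)=(1+t)^{1/2}$, so that $w^2/w'=2(1+t)^{3/2}$. In stage $j$ we have $t\le C_\rho B^j$. Since $\sqrt B>2C_0$, the bounds (14) and (15) imply, uniformly in $p$ and $J$,
$$\mathbb E\int_0^\infty\frac{w^2}{w'}\rho_t\,dt\le C_\rho,\qquad\mathbb E[w(t_J)\rho_{t_J}]\le C_\rho B^{-2J}.\tag{16}$$

*Step 5: The control for one bump.* Define
$$G_\rho^J=\mathbb E\int_0^{t_J}w(t)\rho_tA_t\,dt,\qquad D=\mathbb E\int_0^{t_J}w'(t)\rho_t\,dt .$$
The transport equation and integration by parts in $t$ give
$$\operatorname{div}G_\rho^J=\rho+D-\mathbb E[w(t_J)\rho_{t_J}].$$
The controls $A_t$ are uniformly bounded. By Cauchy–Schwarz and (16), $|G_\rho^J|^2\le C_\rho D$, and also $D\le C_\rho$. Hence there is $\kappa_\rho\in(0,1]$, independent of $J$, such that
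$$\mathcal L(\kappa_\rho G^J_\rho)\le-\kappa_\rho\rho+C_\rho B^{-2J},\qquad\|G^J_\rho\|_\infty\le C_\rho.\tag{17}$$

The schedule uses seven fixed smooth controls on the compact simplex. Gronwall's inequality bounds the first two derivatives of the flow, of its inverse and of $\rho_t$ by $C_\rho e^{Ct}$. Thus
$$\|G_\rho^J\|_{C^2}\le C_\rho\,e^{C_1B^J},\tag{18}$$
where $C_1$ does not depend on $\rho$.

*Step 6: Summing the bumps.* Choose countably many bumps $\rho^{(m)}$ whose positivity sets cover $\mathcal P^\circ$. Choose $c_m>0$ with $\sum_mc_m\le1$ and $\sum_mc_mC_{\rho^{(m)}}\le1$. Put
$$G^J=\sum_mc_m\kappa_{\rho^{(m)}}G^J_{\rho^{(m)}},\qquad V=\sum_mc_m\kappa_{\rho^{(m)}}\rho^{(m)}.$$
Then $V$ is continuous on $\mathcal P$ and positive on $\mathcal P^\circ$. The map $G\mapsto\mathcal LG$ is convex and vanishes at zero. So (17) and (18) give
$$\mathcal LG^J\le-V+B^{-2J},\qquad\|G^J\|_\infty\le1,\qquad\|G^J\|_{C^2}\le e^{C_1B^J}.$$

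For large $n$, let $G_n=G^J$ with the largest $J$ such that $e^{C_1B^J}\le n^{1/12}$. Then $B^J\ge c\log n$, and Proposition 1 yields
$$n^2\Delta_n(p)\le-V(p)+C(\log n)^{-2}+Cn^{-1/4}.$$
For the finitely many remaining $n$, take $G_n=0$ and enlarge $C$. ∎

## Appendix D. Proofs of Theorems 2 and 3

Averaging a rule over permutations of the sample does not increase its risk, by convexity. We may therefore assume that it depends only on the count vector $X=n\hat p$. Write $G(X)=n(\tilde\theta_n-\hat\theta_{EO})$. For a finite prior with posterior mean $\bar p$, strong convexity gives
$$n^2\big[Z_{\bar p}(\tilde\theta_n)-Z_{\bar p}(\hat\theta_{EO})\big]\ge\frac\mu2|G|^2-n|\nabla Z_{\bar p}(\hat\theta_{EO})|\,|G| .\tag{19}$$
Since $Z_p$ is linear in $p$, the left side is $n^2$ times the posterior expected difference in cost.

### D.1 Proof of Theorem 2

Let $\Lambda=\log n$ and $\varepsilon=\max\{0,\sup_pn^2\Delta_n(p)\}$. Let $|X|_0$ be the size of the support of $X$, and put
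$$W(X)=\frac n{\prod_{X_i>0}X_i},\qquad D_s=\sum_{|X|_0\le s}W(X)|G(X)|,\qquad D_0=0 .$$
The largest count is at least $n/k$, so $\sum_XW(X)\le C\Lambda^k$.

For $|S|=s$ and $0<\alpha\le1/\Lambda$, use the prior $\pi=\prod_{i\in S}p_i^{\alpha-1}dp$ on $\mathcal P_S$. Its total mass is at most $C\alpha^{-k}$. By the Dirichlet integral, the marginal weight of a count vector supported in $S$ is within constant factors of $\alpha^{|X|_0-s}W(X)$.

The posterior mean is $(X+\alpha\mathbf 1_S)/(n+s\alpha)$, so $n|\nabla Z_{\bar p}(\hat\theta_{EO})|\le C\alpha$. In (19), use the lower bound $\frac\mu4|G|^2-C\alpha^2$ when $X$ has support $S$, and $-C\alpha|G|$ otherwise. This gives
$$C\varepsilon\alpha^{-k}\ge\int n^2\Delta_n\,d\pi\ge c\sum_{\operatorname{supp}X=S}W|G|^2-C\alpha^2\Lambda^k-C\alpha^{-k}D_{s-1}.\tag{20}$$

Given $\beta>0$, let $\beta'=(k+2)(\beta+2k)$. Suppose $\varepsilon,D_{s-1}\le\Lambda^{-\beta'}$. With $\alpha=\Lambda^{-\beta-2k}$, (20) bounds the sum by $C\Lambda^{-2\beta-3k}$. Applying Cauchy–Schwarz and summing over $S$ gives $D_s\le\Lambda^{-\beta}$ for large $n$.

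Iterating this implication yields $b=b(k)\ge k^2+1$ such that $\varepsilon\le\Lambda^{-b}$ forces $D_{k-1}\le\Lambda^{-k^2-1}$ for large $n$.

Suppose $\varepsilon\le\Lambda^{-b}$ for infinitely many $n$. Take $S=\{1,\dots,k\}$ and $\alpha=\Lambda^{-k}$. Along that subsequence, (20) gives $\int n^2\Delta_n\,d\pi\ge-o(1)$. However, $\pi$ has density at least one, so the assumed gain gives $\int n^2\Delta_n\,d\pi\le-c\gamma+o(1)$. This is a contradiction. ∎

### D.2 Proof of Theorem 3

We use Blyth's (1951) method. For smooth $u$ with compact support in $\mathcal P^\circ$, define
$$\mathcal E(u)=\int\Big|\sum_ig_i(\theta(p))\,\partial_iu\Big|^2d\mathsf m .$$
Take the prior $u^2\mathsf m$. The score in $\eta_i$ is $X_i-np_i$, so integration by parts gives
$$n\nabla Z_{\bar p}(\hat\theta_{EO})=\mathbb E\Big[\frac2u\sum_ig_i(\hat\theta_{EO})\,\partial_iu\ \Big|\ X\Big].$$
By (19), Jensen's inequality and consistency of $\hat\theta_{EO}$,
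$$\liminf_n\int n^2\Delta_n\,u^2\,d\mathsf m\ge-\frac2\mu\,\mathcal E(u).$$
A distribution-free improvement would thus imply $\int Vu^2d\mathsf m\le(2/\mu)\mathcal E(u)$. To exclude one, it suffices to find functions $u$ that equal one on a fixed nonempty open set and have $\mathcal E(u)\to0$.

*(a)* Along the flow of the constant control $G\equiv1$, the decision $\theta$ is strictly decreasing and bounded. Flowing out a small piece of a level set of $\theta$ gives coordinates $(t,\zeta)$, with $t\in\mathbb R$, in which $\sum_ig_i\partial_i=\partial_t$. Direct differentiation gives
$$\operatorname{div}G=-\frac{\sum_ip_i\ell_i'\ell_i''}{H}=-\frac d{dt}\log H+\frac{Z_p'''(\theta)}{H}\,\dot\theta .$$
The time integrals of this expression are uniformly bounded. So the density of $\mathsf m$ in these coordinates is bounded for $\zeta$ in a compact set. For fixed smooth cutoffs $\chi_1,\chi_2$, the function $u=\chi_1(t/R)\chi_2(\zeta)$ has $\mathcal E(u)=O(1/R)$.

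*(b)* For mean estimation, $\sum_i\partial_i=0$ gives $\sum_ig_i\partial_i=-\sum_i\xi_i\partial_i$. These are constant vector fields in $\eta$ spanning at most two dimensions. In one or two dimensions there are cutoffs equal to one on the unit ball with arbitrarily small Dirichlet energy. Multiply such a cutoff by a fixed cutoff in the other coordinates.

For ridge regression, let $S=\{(1,1),(-1,-1)\}$, with weights $t$ and $1-t$. The optimal decision satisfies
$$\theta_1+\theta_2=\frac t{t+\lambda},\qquad\theta_2-\theta_1=\frac{1-t}{1-t+\lambda}.$$
The two gradients are nonzero and point in opposite directions. Choose $a$ with $a_1+a_2=-(t+\lambda)$ and $a_2-a_1=-(1-t+\lambda)$. Then
$$\psi_{(z,y)}=\begin{cases}(y-1)(t+\lambda),&z=1,\\-(y+1)(1-t+\lambda),&z=-1,\\(y-\theta_1(t))(t-\tfrac12)-\lambda,&z=0.\end{cases}$$
For $t$ near $1/2$, this vanishes on $S$ and is negative elsewhere. After normalizing $a$, we obtain an exposed patch.

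The first two lines span the functions $1$ and $t$. The third is a rational function with a pole at $t=-\lambda$, so it is not affine on any interval. The patch therefore has three directions, and Proposition 3 applies.

*(c)* Let the scenarios be $(y,z)\in\{0,1\}\times\{(0,0),(1,0),(0,1)\}$. With $\varphi(t)=\sin^2(\pi t)$ and a small $\epsilon>0$, set
$$\ell_{(y,z)}(\theta)=\tfrac12|\theta|^2-y\theta_1-\epsilon\,\varphi(\theta_1)(z_1\sin\theta_2+z_2\sin\theta_3).$$
Assumption 1 holds. Write $\bar y=\mathbb E_py$ and $\varphi=\varphi(\theta_1(p))$. The optimality conditions give
$$|\theta_2|+|\theta_3|\le2\epsilon\varphi,\qquad|\theta_1-\bar y|\le C\epsilon^2\varphi .$$
Hence $\varphi\le C\bar y(1-\bar y)$, and $\varphi>0$ on $\mathcal P^\circ$. On $\mathcal P^\circ$, the gradient is an invertible affine function of $(y,z)$, so $\Sigma(p)\succ0$.

Choose linear coordinates $(t,v,\zeta)$ for $\eta$ in which $t\in\mathbb R$ multiplies $y$ and $v\in\mathbb R^2$ multiplies $z$. The bounds above give
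$$\mathcal E(u)\le C\int\big(|\partial_tu|^2+\varphi^2|\nabla_vu|^2\big)\,d\mathsf m .$$
Since $\partial_t\bar y=\bar y(1-\bar y)$, we have $\int\varphi^2dt\le C$ for all $(v,\zeta)$. For a product of cutoffs $u=\chi_1(t/R)\chi_2(v)\chi_3(\zeta)$, with $\chi_1$ and $\chi_3$ fixed, it follows that
$$\mathcal E(u)\le CR^{-1}\|\chi_2\|_{L^2}^2+C\|\nabla\chi_2\|_{L^2}^2 .$$
First choose the planar cutoff $\chi_2$ with small energy, and then let $R\to\infty$. ∎
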